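# The Statistical Price of Delayed Information Sharing in Low-Rank Partially Observable Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team that controls an unknown $\gamma$-observable system with latent dynamics of rank $d$ over $H$ stages. Information is shared with delay $n$, so the members hold common data from only the first $H-n$ stages of each episode. The existing guarantee for this problem needs quasi-polynomially many episodes and contains a delay term that does not decrease with more data. We remove this term and determine the cost of doing so. When $H-n$ is at least a constant multiple of $d$, the worst-case number of episodes needed to learn a near-optimal team policy is $(H/(H-n))^{\Theta(d)}$, up to polynomial factors. For delays up to order $H/(d\log(dH/\epsilon))$, accuracy $\epsilon$ is reached after $\tilde O(H^4d^4|\mathcal A|\log|\mathcal F|/(\gamma^2\epsilon^2))$ episodes, where $\mathcal A$ is the joint action set and $\mathcal F$ is the model class. The upper bounds follow from an inequality that extends the closeness of two low-rank models from a short horizon to a long one, uniformly over decentralized policies. The guarantees are statistical, and exact team planning in a given model is used as a subroutine.

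## I. Introduction

Cooperative multi-agent reinforcement learning is often carried out with noisy sensors and slow communication. A standard model is a team with $n$-step delayed sharing [2], in which each member sees its own data immediately and the data of the others $n$ stages later. If the system is unknown, the delay limits learning as well as control, because the last $n$ stages of an episode do not reach the common record.

For partially observable Markov decision processes (POMDPs) with complete trajectories, much is known. Under $\gamma$-observability, finite-memory approximation gives quasi-polynomial sample complexity in tabular [3] and low-rank [4] models. Likelihood-based confidence sets give polynomial sample complexity [5]–[7], and there are multi-agent versions of both approaches [8], [9]. All of these methods collect data at every stage on which the policy is evaluated.

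Ren, Parisini and Malikopoulos [1] studied the delayed problem for time-homogeneous dynamics of rank $d$. Their members estimate the model from the first $m=H-n$ stages. Theorem 2 of [1] bounds the loss of the resulting team policy by
$$
\epsilon+O\Big(n\sqrt{\tfrac{|\mathcal A|^L}{dm}+d}\Big)
\quad\text{after}\quad
\tilde O\Big(\tfrac{H^5}{\epsilon^2}\Big(\tfrac{|\mathcal A|^{2L}d^2}{m}+|\mathcal A|^Ld^4\Big)\Big)\ \text{episodes},
\tag{1}
$$
where the memory $L$ has order at least $\gamma^{-4}\log(d/\epsilon)$. The delay term is at least of the order of the entire reward of the last $n$ stages. Thus (1) leaves open whether these stages can be learned at all.

The question is one of extrapolation in time. In general, truncation can make the optimal policy unidentifiable [10]. On the other hand, finite probabilistic automata that agree exactly on short words agree on all words [11]. Quantitative results of this kind exist for fully observed models with $S$ states. Li, Wang and Yang [12] compare reaching probabilities at two horizons of constant ratio within a factor $S^{O(S)}$. Zhang, Ji and Du [13] obtain the factor $S^2$ when the ratio is $(S+2)/(S+1)$. Both arguments count paths through a small state space. In the present problem the states are hidden, their number is unrestricted, and the policies are decentralized.

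Our contributions are the following.

- We prove an extrapolation inequality (Theorem 1). If two rank-$d$ models are close for $m\ge Cd$ stages under all admissible team policies, their distance over $H$ stages is at most $(2H/m)^{Cd}$ times larger. Sharper forms hold when $H/m$ is near one.
- We give a learning rule that needs no coordinator and has no residual delay term (Theorem 2). For short delays, it replaces the term $H^5d^4|\mathcal A|^L$ in (1) by $H^4d^4|\mathcal A|/\gamma^2$.
- We prove a lower bound of order $(H/m)^{cd}$ (Theorem 3), which matches the upper bound up to polynomial factors and the constant in the exponent. This identifies the delays for which polynomially many episodes suffice (Corollary 1).

Section II states the problem, Section III describes the algorithm, and Section IV gives the guarantees. Section V constructs the hard instances and Section VI concludes. The upper bounds are proved in the Appendix.

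## II. Preliminaries

### A. Notation

The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $\log$ is the natural logarithm. For distributions $p,q$, let $\mathsf H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Then $\|p-q\|_1\le2\mathsf H(p,q)$, and taking marginals does not increase $\mathsf H$.

A *body* is a compact, convex, origin-symmetric set of row vectors in $\mathbb R^D$. Sums of bodies are Minkowski sums, and $[y]$ is the segment from $-y$ to $y$. The polar $X^\circ$ is the set of column vectors $x$ with $|yx|\le1$ for all $y\in X$. For a full-dimensional body, put
$$v(X)=\log\max_{y_1,\dots,y_D\in X}|\det(y_1,\dots,y_D)|.$$

### B. Problem Formulation

There are $N$ members. The state space $\mathcal S$, the joint action space $\mathcal A=\prod_i\mathcal A^i$ and the joint observation space $\mathcal O=\prod_i\mathcal O^i$ are finite. A model $\theta=(\mu_\theta,P_\theta,O_\theta)$ generates
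$$s_1\sim\mu_\theta,\qquad o_h\sim O_\theta(\cdot\mid s_h),\qquad s_{h+1}\sim P_\theta(\cdot\mid s_h,a_h).$$

Fix a delay $1\le n<H$ and let $m=H-n$. At stage $h$, member $i$ acts on the common information $(o_{1:h-n},a_{1:h-n})$ and its own data $(o^i_{1:h},a^i_{1:h-1})$. Let $\Pi$ be the set of deterministic joint policies of this form, defined for all $h\ge1$. Randomized policies are mixtures of elements of $\Pi$. The rewards $r_h:\mathcal O\to[0,1]$ are known, and $V_\theta^\pi=\mathbb E_\theta^\pi\sum_{h=1}^Hr_h(o_h)$. The true model is denoted by $*$. The *loss* of $\hat\pi$ is
$$\max_{\pi\in\Pi}V_*^\pi-V_*^{\hat\pi}.$$

As in [1], the common data consist of the transitions of the first $m$ stages. The *record* of an episode is therefore $(o_1,a_1,\dots,o_m,a_m,o_{m+1})$. A *common-record learner* chooses the policy for each episode, and its final output, as a possibly random function of the earlier records. The algorithm of [1] is of this type, and so is ours.

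**Remark 1.** The team problem in [1] is posed over $\Pi$, while Theorem 2 there calls its comparator the optimal centralized team policy. We take this to be the optimum over $\Pi$. A controller that sees all current observations cannot be matched even when the model is known. For example, if member 1 is rewarded for guessing a fresh fair bit that only member 2 sees reliably, the gap is of order $H$.

### C. Low-Rank Observable Models

**Definition 1.** A model has *rank at most $d$* if $P_\theta(s'\mid s,a)=\omega(s')^\top\psi(s,a)$ for some maps $\omega,\psi$ into $\mathbb R^d$.

**Assumption 1.** The true model belongs to a known finite class $\mathcal F$ of models of rank at most $d$.

**Assumption 2.** There is $\gamma\in(0,1]$ such that $\|O_\theta b-O_\theta b'\|_1\ge\gamma\|b-b'\|_1$ for all $\theta\in\mathcal F$ and all distributions $b,b'$ on $\mathcal S$.

These are the realizability and joint observability conditions of [1], with the sensors also allowed to be unknown. We need neither conditional independence of the members' observations nor observability for each member.

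For a history $\tau=(o_1,a_1,\dots,o_t,a_t)$, write $|\tau|=t$, and let $\pi(\tau)\in\{0,1\}$ indicate that its actions agree with $\pi$. Define
$$T_\theta^{o,a}(s',s)=P_\theta(s'\mid s,a)O_\theta(o\mid s),\qquad T_\theta^\tau=T_\theta^{o_t,a_t}\cdots T_\theta^{o_1,a_1}.$$
Then $\mathbb P_\theta^\pi(\tau)=\pi(\tau)\mathbf 1^\top T_\theta^\tau\mu_\theta$. For $z\in\mathbb R^{\mathcal S}$ we have
$$
\sum_o\max_a\|T_\theta^{o,a}z\|_1\le\|z\|_1,\qquad\text{and hence}\qquad\sum_{|\tau|=t}\pi(\tau)\|T_\theta^\tau z\|_1\le\|z\|_1.
\tag{2}
$$
Let $W_\theta$ be the span of $\mu_\theta$ and all the distributions $P_\theta(\cdot\mid s,a)$. It has dimension at most $d+1$ and contains the range of each $T_\theta^{o,a}$. We compare two models by
$$\Delta_t(\theta,\theta')=\max_{\pi\in\Pi}\frac12\sum_{|\tau|=t}\big|\mathbb P_\theta^\pi(\tau)-\mathbb P_{\theta'}^\pi(\tau)\big|,$$
which is nondecreasing in $t$.

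## III. Algorithm Design

The team learns the first $m$ stages under every admissible policy, whatever its reward, and then plans for all $H$ stages. The exploration rule adapts reward-free optimistic maximum likelihood [6] to decentralized policies and truncated records.

*Step 1: Selection of an experiment.* Each member finds two plausible models and a policy that separate most within $m$ stages.

*Step 2: Elimination.* The team runs this policy, switching to uniform actions at each possible stage in turn, and discards models of low likelihood.

*Step 3: Planning.* Each member solves the $H$-stage team problem for a surviving model and keeps its own component.

**Algorithm 1** (run by every member, with a common tie-breaking rule)

1. Set $\mathcal F_1=\mathcal F$ and $\beta=2\log(2|\mathcal F|/\delta)$.
2. For $k=1,\dots,K$:
   - Choose $\theta_k,\theta_k'\in\mathcal F_k$ maximizing $\Delta_m$, and $\pi_k\in\Pi$ attaining $\Delta_m(\theta_k,\theta_k')$.
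   - For $h=1,\dots,m$, run one episode of the policy $\pi_{k,h}$, which follows $\pi_k$ before stage $h$ and plays uniformly from stage $h$ on.
   - Let $\mathcal L_k(\theta)$ be the log-likelihood of all records so far. Set $\mathcal F_{k+1}=\{\theta\in\mathcal F_k:\mathcal L_k(\theta)\ge\max_{\mathcal F_k}\mathcal L_k-\beta\}$.
3. Choose $\hat\theta\in\mathcal F_{K+1}$ and return $\hat\pi\in\arg\max_{\pi\in\Pi}V_{\hat\theta}^\pi$.

All members perform the same computation on the same records, and uniform joint actions need only private randomness. Hence no coordinator is required. The optimizations are more demanding than the member-side value iteration of [1], and we make no claim about running time. Team decision problems are NP-hard even with a known model [14].

## IV. Convergence Analysis

### A. Technical Lemmas

The three lemmas below are standard, and we include short proofs of the forms we use. The first is the maximal-determinant argument behind barycentric spanners [15].

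**Lemma 1.** Let $X\subseteq Y$ be full-dimensional bodies, and let $y_1,\dots,y_D\in X$ attain $v(X)$.

(a) $Y\subseteq e^{v(Y)-v(X)}\sum_i[y_i]$. In particular, $X\subseteq\sum_i[y_i]$.

(b) If $k\le D$, $z_1,\dots,z_k\in Y$ and $x_1,\dots,x_k\in X^\circ$, then $|\det(z_ax_b)_{a,b}|\le D^ke^{v(Y)-v(X)}$.

*Proof.* Write $z_a=\sum_ic_{ai}y_i$. Replacing $k$ of the $y_i$ by $z_1,\dots,z_k$ shows that every $k\times k$ minor of $(c_{ai})$ has modulus at most $e^{v(Y)-v(X)}$. The case $k=1$ is (a). Part (b) follows from the Cauchy–Binet formula, since $|y_ix_b|\le1$ and $\binom Dkk!\le D^k$. ∎

**Lemma 2.** Put $g=3\sqrt{d+1}/\gamma$. For each $\theta\in\mathcal F$ there is a matrix $G_\theta$ with $\|G_\theta\|_{1\to1}\le g$ and $G_\theta O_\theta z=z$ for all $z\in W_\theta$.

*Proof.* Write $z=z_0+(\mathbf 1^\top z)b$, where $b$ is a distribution. Then $z_0$ is a multiple of a difference of distributions, and $|\mathbf 1^\top z|\le\|O_\theta z\|_1$. Assumption 2 gives $\gamma\|z_0\|_1\le2\|O_\theta z\|_1$, so $\|z\|_1\le3\|O_\theta z\|_1/\gamma$.

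The Kadets–Snobar theorem [16] states that a $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Compose such a projection onto $O_\theta W_\theta$ with the inverse of $O_\theta$ on that subspace. ∎

**Lemma 3.** Let $\mathsf H_{k,h}(\theta)$ be the distance $\mathsf H$ between the laws of the record under $\theta$ and under $*$ when $\pi_{k,h}$ is played. With probability at least $1-\delta$, for every $k$ we have $*\in\mathcal F_k$ and
$$\sum_{k'<k}\sum_{h=1}^m\mathsf H^2_{k',h}(\theta)\le2\beta\qquad\text{for all }\theta\in\mathcal F_k.$$

*Proof.* Given the past, the square root of the likelihood ratio of a record has mean $1-\mathsf H^2/2\le e^{-\mathsf H^2/2}$. Apply the maximal inequality for nonnegative supermartingales and a union bound over $\mathcal F$. With probability at least $1-\delta$,
$$\mathcal L_k(\theta)-\mathcal L_k(*)+\sum_{k'\le k}\sum_h\mathsf H^2_{k',h}(\theta)\le\beta\qquad\text{for all }k,\theta.$$
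So $*$ is never discarded, and each $\theta\in\mathcal F_{k+1}$ satisfies $\mathcal L_k(\theta)\ge\mathcal L_k(*)-\beta$. The claim follows. ∎

### B. Main Results

We first bound how fast two low-rank models can separate. This result needs no observability.

**Theorem 1.** Let $\theta,\theta'$ have rank at most $d$, and write $\Delta_t=\Delta_t(\theta,\theta')$. The following hold for all integers $1\le m<H$, whether or not $H-m$ equals the delay that defines $\Pi$.

(a) If $(2d+2)(H-m)\le m$, then $\Delta_H\le(2d+2)\,\Delta_m^{\,1-(2d+2)(H-m)/(m+1)}$.

(b) If $m\ge Cd$, then $\Delta_H\le(2H/m)^{Cd}\Delta_m$.

(c) If $0<\alpha\le1/2$ and $m\ge Cd/\alpha$, then $\Delta_H\le(2d)^C(H/m)^{Cd/\alpha}\Delta_m^{1-\alpha}$.

*Proof.* See Section VII-A. ∎

The next theorem is our improvement of (1).

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. Choose $\kappa$ in any of the following ways:

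(a) $\kappa=11d$, if $4dn\log(22dH/\epsilon)\le m$;

(b) $\kappa=(2H/m)^{Cd}$, if $m\ge Cd$;

(c) $\kappa=(2d)^C(H/m)^{Cd/\alpha}(H/\epsilon)^\alpha$, if $0<\alpha\le1$ and $m\ge Cd/\alpha$.

Put
$$\Xi=\frac{\kappa^2m^2H^2d^2|\mathcal A|\log(2|\mathcal F|/\delta)}{\gamma^2\epsilon^2}.$$
After $mK=O(\Xi\log\Xi)$ episodes, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\max_{\pi\in\Pi}V_*^\pi-V_*^{\hat\pi}\le\epsilon.$$
For every delay, the same statement holds with $\kappa=1$ and loss at most $\epsilon+2n$.

*Proof.* See Section VII-B. ∎

The exponential factor cannot be avoided.

**Theorem 3.** Let $C\log\log(16H)\le d\le m$. There is a two-member problem satisfying Assumptions 1 and 2, with $|\mathcal F|=2$, $|\mathcal A|\le2H$ and $\gamma=1$, that has the following property. Every common-record learner whose loss is below $n/8$ with probability at least $3/4$ under both models needs at least
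$$c\,(H/m)^{cd}$$
episodes. The sensors in this problem are known and conditionally independent, and each member's own sensor is $(1/H)$-observable.

If instead $m\le d-3$ and $n\ge2$, there is such a problem for which no number of episodes suffices.

*Proof.* See Section V. ∎

**Corollary 1.** Consider a sequence of triples $(d,H,n)$ with $C\log\log(16H)\le d\le m/C$. A common-record learner with sample complexity polynomial in $H$, $|\mathcal A|$, $1/\gamma$, $1/\epsilon$ and $\log(|\mathcal F|/\delta)$ exists if and only if
$$d\log\frac H{H-n}=O(\log H).$$
For $d\ge\log H$, this condition is equivalent to $n=O(m\log H/d)$.

*Proof.* Use Theorem 2(c) with $\alpha=1$, and Theorem 3 with $\epsilon=1/9$ and $\delta=1/4$. ∎

**Remark 2.** The last claim of Theorem 2 improves the delay term of (1) for every $n$, using polynomially many episodes. Parts (a)–(c) remove that term. Beyond the threshold of Corollary 1, Theorem 3 shows that a loss of order $n$ persists under any polynomial budget.

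**Remark 3.** If $m\ge2d+2$, applying Theorem 1(a) one stage at a time shows that $\Delta_H\to0$ as $\Delta_m\to0$. By (18) below, the loss of Algorithm 1 then tends to zero with the number of episodes. Together with the last claim of Theorem 3, this shows that $\Theta(d)$ shared stages are necessary and sufficient for consistent learning.

**Remark 4.** Theorem 3 concerns learning from the common record. It does not cover protocols in which the members later transmit their private data from the last $n$ stages, either directly or by signaling through actions.

## V. Hard Instances

We prove Theorem 3 by placing a binary decision behind a clock that is difficult to advance early.

### A. Reduction to a Clock

Member 2 observes the state exactly and has actions $\{+,-\}$. Member 1 observes the state with probability $1/H$ and a blank otherwise. These sensors have the stated properties.

The states are those of a clock, specified below, together with *gate*, *win* and *lose*. The last two are absorbing. Under model $\theta\in\{+,-\}$, the gate leads to *win* if member 2 plays $\theta$, and to *lose* otherwise. The models differ in nothing else. Put $H'=m+\lfloor n/2\rfloor$. The reward is one in state *win* at stages $h>H'$, and zero otherwise.

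Let $T$ be the stage at which the gate is visited. Its law is the same in both models. Suppose that
$$
\max_\pi\mathbb P^\pi(T\le H')\ge\tfrac12,\qquad\max_\pi\mathbb P^\pi(T\le m)\le p.
\tag{3}
$$
For every $\pi$,
$$V_+^\pi+V_-^\pi=\mathbb E^\pi\#\{h\le H:h>\max(T,H')\}.$$
The maximum of the right side is the optimal value in each model, and it is at least $n/4$. So the two losses of any policy sum to at least $n/4$, and they cannot both be below $n/8$.

The runs of a learner under the two models can be coupled so that they agree until some episode has $T\le m$. After $M$ episodes, the two output laws are thus within total variation distance $Mp$. Success with probability $3/4$ under both models requires $Mp\ge1/2$.

### B. Long Delays

Take a chain of states $0,\dots,k$, started at $0$, in which state $k$ is the gate. At each stage the chain advances with probability $\rho$ and otherwise stays put. The rank is at most $k+3$.

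If $m\le d-3$ and $n\ge2$, take $k=m$ and $\rho=1$. Then $T=m+1\le H'$ and $p=0$. This proves the last claim of the theorem.

For the first claim, suppose that $H\ge121m$. Take $k=d-3\ge d/2$ and $\rho=2k/(H'-1)\le4k/H$. Markov's inequality gives the first part of (3), and
$$\mathbb P(T\le m)\le\binom mk\rho^k\le(11m/H)^k\le(m/H)^{d/4}.$$

### C. Short Delays

Let $H<121m$. Then $\log(H/m)\le121n/H$, so it suffices to obtain (3) with $p\le Ce^{-cdn/H}$. We use a clock whose reading is checked against a hidden random token.

**Lemma 4.** If $C\log\log(16H)\le d\le H$, there are distributions $\nu_1,\dots,\nu_H$ on a finite set, spanning at most $d-3$ dimensions, and a number $\sigma\in[d/(3360H),1]$, such that
$$
\nu_i(\operatorname{supp}\nu_j)\le e^{-\sigma(j-i)}\quad\text{for all }i,j,
\qquad
\mathbb E_{s\sim\nu_i}\max_{j:\,\nu_j(s)>0}e^{\sigma(j-i)}\le4\quad\text{for all }i.
\tag{4}
$$

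*Proof.* Let $B=2^b$ lie in $[42H/d,84H/d)$, and set $\sigma=1/(40B)$. Define $\ell_0=0$ and $\ell_{r+1}=\ell_r+1+\lfloor\ell_r/6\rfloor$, so that $\ell_r+1\ge(7/6)^r$. Call $r$ a *level* if $\ell_r<b$. For each level put
$$B_r=2^{\ell_{r+1}-\ell_r},\qquad g_r(i)=\lfloor2^{\ell_{r+1}}i/B\rfloor\bmod B_r,\qquad q_r(i)=\Big\lfloor\frac i{B(\ell_r+1)}\Big\rfloor.$$
Let $Z=\sum_r2^{-\ell_r/2}$, summed over the levels, so that $1\le Z\le4$. The distribution $\nu_i$ is carried by the tokens $(r,q_r(i),z)$ with $0\le z<B_r$, and is given by
$$\nu_i(r,q_r(i),z)=\frac{2^{-\ell_r/2}}Z\cdot\frac2{B_r}\sin^2\frac{\pi(z-g_r(i))}{B_r}.$$

The squared sines form the classical matrix of rank at most three that vanishes exactly on the diagonal. Hence each pair $(r,q)$ contributes at most three dimensions, and the span has dimension at most
$$3\sum_r\Big(1+\frac H{B(\ell_r+1)}\Big)\le3(1+\log_{7/6}b)+\frac{21H}B\le d-3.$$

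The first inequality in (4) is trivial for $j\le i$. Let $j>i$ and $x=(j-i)/B$.

Suppose that $\lfloor i/B\rfloor=\lfloor j/B\rfloor$. Let $r$ be the first level with $g_r(i)\ne g_r(j)$. Then $\lfloor2^{\ell_r}i/B\rfloor=\lfloor2^{\ell_r}j/B\rfloor$, so $x<2^{-\ell_r}$. The token $(r,q_r(i),g_r(j))$ lies outside $\operatorname{supp}\nu_j$. Since $\sin(\pi/B_r)\ge2/B_r$ and $B_r^3\le8\cdot2^{\ell_r/2}$, its mass under $\nu_i$ is at least $2^{-\ell_r}/4\ge x/4$. Thus $\nu_i(\operatorname{supp}\nu_j)\le e^{-x/4}$.

Otherwise $q_0(i)\ne q_0(j)$, and all level-zero tokens of $\nu_i$ lie outside $\operatorname{supp}\nu_j$. Also, a level-$r$ token can lie in both supports only if $x<\ell_r+1$. Therefore
$$\nu_i(\operatorname{supp}\nu_j)\le\min\{3/4,\ 5\cdot2^{-x/2}\}\le e^{-x/40},$$
as one checks separately for $x\le10$ and $x\ge10$.

The same restriction on level-$r$ tokens bounds the expectation in (4) by $\sum_{\ell\ge0}2^{-\ell/2}e^{(\ell+1)/40}\le4$. ∎

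The clock states are the tokens, and $s_1\sim\nu_1$. Member 1 plays a number $j\in\{1,\dots,H'-1\}$. If the current token is outside $\operatorname{supp}\nu_j$, the next state is *lose*. Otherwise the next state is drawn from $\nu_{j+1}$, or is the gate if $j+1=H'$. The rank is at most $d$. Playing $j=h$ at stage $h$ gives $T=H'$ surely.

Let $I_1=1$, and let $I_{h+1}=j+1$ after an accepted action $j$. Define $Y_h=e^{\sigma(I_h-h)}$, set to zero after a rejection and frozen at stage $T$. While the clock runs, $s_h$ has law $\nu_{I_h}$ given the first $h-1$ stages.

If member 1 sees a blank, its action is conditionally independent of $s_h$, because $n\ge1$. The first bound in (4) then shows that $Y$ does not increase in expectation. If member 1 sees the state, the second bound shows that $Y$ grows in expectation by a factor of at most four. Hence $\mathbb EY_m\le(1+4/H)^m\le e^4$ under every policy. On the event $\{T\le m\}$ we have $Y_m\ge e^{\sigma\lfloor n/2\rfloor}$, so
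$$\mathbb P^\pi(T\le m)\le e^5\exp\Big(-\frac{dn}{6720H}\Big).$$
This completes the proof of Theorem 3. ∎

## VI. Concluding Remarks

Once a constant multiple of $d$ stages is shared, delay causes no irreducible learning error in a rank-$d$ observable team. Its worst-case cost is $(H/(H-n))^{\Theta(d)}$ episodes, up to polynomial factors. We have not determined the best constant in the exponent or the best polynomial factors. In particular, we do not know whether the factor $(H/\epsilon)^\alpha$ in Theorem 2(c) is needed. Another open problem is to find structural conditions under which these guarantees can be attained with efficient planning.

## VII. Appendix

### A. Proof of Theorem 1

We represent all tests of length $t$ by a convex body and bound how fast these bodies grow. In this subsection, $n$ abbreviates $H-m$.

Identify $W_\theta\times W_{\theta'}$ with $\mathbb R^D$, where $2\le D\le2d+2$, and give it the norm $(\|z\|_1+\|z'\|_1)/2$. Let $\mathcal B$ be the dual unit ball. Put $B^\tau=T_\theta^\tau\oplus T_{\theta'}^\tau$ and $x_0=(\mu_\theta,\mu_{\theta'})$. Let $y_0\in\mathcal B$ be the functional $(z,z')\mapsto(\mathbf 1^\top z-\mathbf 1^\top z')/2$. For a body $X$, define
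$$\Phi_jX=\operatorname{conv}\Big\{\sum_{|\tau|=i}\pi(\tau)\,y_\tau B^\tau:\ 0\le i\le j,\ \pi\in\Pi,\ y_\tau\in X\Big\}.$$
The map $\Phi_j$ is monotone and positively homogeneous. It satisfies $X\subseteq\Phi_jX$ and $\Phi_j(X+Y)\subseteq\Phi_jX+\Phi_jY$. By (2), $\Phi_j\mathcal B\subseteq\mathcal B$. Subadditivity implies that $\{y:\Phi_j[y]\subseteq Y\}$ is convex for each body $Y$. Inclusions of this form therefore need to be checked only on the generators of a convex hull.

We use two properties of $\Pi$. First, the continuation of an admissible policy after a fixed history is admissible. Splitting each history into two parts gives
$$\Phi_{i+j}X\subseteq\Phi_i\Phi_jX.\tag{5}$$
Second, it is admissible to follow one policy for a fixed number of stages and then start another policy afresh. This gives
$$y'\in\Phi_j[y]\quad\Longrightarrow\quad\Phi_i[y']\subseteq\Phi_{i+j}[y].\tag{6}$$
The reverse inclusion in (5) is not available, because the members cannot choose their continuation on the basis of the full joint history.

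Fix $u>0$, and set
$$\mathcal K_t=\operatorname{conv}\big(\Phi_t[y_0]\cup e^{-u}\mathcal B\big),\qquad v_t=v(\mathcal K_t).$$
These bodies increase with $t$ and lie between $e^{-u}\mathcal B$ and $\mathcal B$. Choosing the signs in $y_\tau=\pm y_0$ optimally gives
$$\max_{y\in\mathcal K_t}yx_0=\max\{\Delta_t,e^{-u}\}.\tag{7}$$
From (5), (6) and Lemma 1(a), respectively, we obtain
$$
\mathcal K_{t+j}\subseteq\Phi_j\mathcal K_t,\qquad
\Phi_j[y]\subseteq\mathcal K_{t+j}\ \text{ for }y\in\mathcal K_t,\qquad
\Phi_j\mathcal K_t\subseteq D\mathcal K_{t+j}.
\tag{8}
$$
The sequence $v_t$ is nondecreasing, with total increase at most $Du$. Hence, for each integer $w\ge0$,
$$\sum_{t\ge0}(v_{t+w}-v_t)\le wDu.\tag{9}$$

*Proof of (a).* By (9), some $t\in\{0,\dots,m\}$ has $v_{t+n}-v_t\le\xi:=nDu/(m+1)$. Lemma 1(a) gives $\mathcal K_{t+n}\subseteq e^\xi\sum_{i=1}^D[y_i]$ with $y_i\in\mathcal K_t$. By (8),
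$$\mathcal K_H\subseteq\Phi_{m-t}\mathcal K_{t+n}\subseteq De^\xi\mathcal K_m.$$
Apply (7) with $u=\log(1/\Delta_m)$. Here and below, the case $\Delta_m=1$ is trivial, and the case $\Delta_m=0$ follows by letting $u\to\infty$. ∎

Parts (b) and (c) rest on the next lemma. It concerns maps that do not expand one body and strictly contract a second. Such maps must eventually contract the first body too, and a long wait forces the second body to be much larger. The lemma is related to the inequalities of Bochi [17] and Breuillard [18] for matrix products. Its proof uses maximal-volume cross approximation [19] at each scale between the two bodies.

**Lemma 5.** Let $\lambda\ge32$, let $R\ge0$ be an integer, and let $\mathcal P\subseteq\mathcal Q\subseteq\lambda^R\mathcal P$ be full-dimensional bodies. Let $\Psi_J=\varrho^J\Phi_{bJ}$ for some $\varrho>0$ and integer $b\ge1$. Suppose that, for all integers $J\ge0$,
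$$\Psi_J[y]\subseteq\mathcal P\quad(y\in\mathcal P),\qquad\Psi_J[y]\subseteq\lambda^{-J}\mathcal Q\quad(y\in\mathcal Q).$$
Put $L=\lceil\log_2(D+1)\rceil$. Then there is an integer $0\le k\le D$ such that:

(i) $\Psi_J\mathcal P\subseteq D\,4^R(\lambda/32)^{25k+5L-J}\,\mathcal P$ for all $J\ge0$;

(ii) some $z_1,\dots,z_k\in\mathcal Q$ and $x_1,\dots,x_k\in\mathcal P^\circ$ satisfy $|\det(z_ax_{a'})|\ge2^{-k}\lambda^{3k^2}$.

*Proof.* For $j\in\mathbb Z$, let $E_j=\mathcal P\cap\lambda^{-j}\mathcal Q$ and $X_j=\mathcal P^\circ\cap\lambda^j\mathcal Q^\circ$. For $y\in E_j$ and $x\in X_{j'}$,
$$|yx|\le\min\{1,\lambda^{j'-j}\},\qquad\Psi_l[y]\subseteq E_{j+l}.\tag{10}$$

*Step 1: Decomposition at one scale.* Fix $j$. Let $\vartheta_i$ be the maximum of $|\det(y_ax_{a'})_{a,a'\le i}|$ over $y_a\in E_j$ and $x_{a'}\in X_j$, with $\vartheta_0=1$. Then $\vartheta_i>0$ for $i\le D$, and $\vartheta_{D+1}=0$. Put $l(i)=1+\lceil\log_2(i+1)\rceil$, so that $2i+2\le2^{l(i)}$ and $l(i)\le i+1$. Let $i_j\le D$ be the least $i\ge0$ with
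$$\vartheta_{i+1}\le\lambda^{-l(i)}\vartheta_i,$$
and let $l_j=l(i_j)$. Write $i=i_j$ and $l=l_j$, and take $y_a,x_a$ attaining $\vartheta_i$.

Given $y\in E_j$, choose coefficients $c_a$ so that $\rho=y-\sum_ac_ay_a$ vanishes on $x_1,\dots,x_i$. By Cramer's rule, $|c_a|\le1$, so $\rho\in(i+1)E_j$. Bordering the matrix with $y$ and any $x\in X_j$ gives a determinant of modulus $\vartheta_i|\rho x|$. Hence $|\rho x|\le\lambda^{-l}$.

The set $X_j$ is the polar of $\operatorname{conv}(\mathcal P\cup\lambda^{-j}\mathcal Q)$. By the bipolar theorem, $\rho=\rho'+\rho''$ with $\rho'\in\lambda^{-l}\mathcal P$ and $\rho''\in\lambda^{-l-j}\mathcal Q$. Moreover, $\rho''=\rho-\rho'\in(i+2)\mathcal P$ and $\rho'=\rho-\rho''\in(i+2)\lambda^{-j}\mathcal Q$. Thus
$$E_j\subseteq\sum_{a=1}^i[y_a]+(i+2)E_{j+l}+(i+2)\lambda^{-l}E_{j-l}.\tag{11}$$

*Step 2: Decay.* Call $j$ *active* if $i_j\ge1$, that is, if $\vartheta_1>1/\lambda$. Since $\vartheta_1\le\min\{\lambda^j,\lambda^{R-j}\}$, all active scales lie in $[0,R]$. Define
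$$U=\bigcup_{j\text{ active}}\{j,\dots,j+l_j-1\},\qquad U_j=|U\cap[j,\infty)|.$$
Let $F(J,j)$ be the least $c\ge0$ with $\Psi_JE_j\subseteq c\mathcal P$. Lemma 1(a) and (10) give $\Psi_JE_j\subseteq DE_j$. Hence
$$F(J,j)\le D\min\{1,\lambda^{R-j}\}\le D4^{R-j}.\tag{12}$$
For $J\ge l$, (5) and (10) give $\Psi_J[y_a]\subseteq\Psi_{J-l}E_{j+l}$. So if $i=0$ or $J\ge l$, then (11) implies
$$F(J,j)\le iF(J-l,j+l)+(i+2)F(J,j+l)+(i+2)\lambda^{-l}F(J,j-l),\tag{13}$$
where the first term is absent if $i=0$.

We compare $F$ with $\bar F(J,j)=4^{R-j}(\lambda/32)^{U_j-J}$. For active $j$ we have $U_{j+l}=U_j-l$, and so $\bar F(J-l,j+l)=4^{-l}\bar F(J,j)$. For every $j$,
$$\bar F(J,j+l)\le4^{-l}\bar F(J,j),\qquad\bar F(J,j-l)\le(\lambda/8)^l\bar F(J,j).$$
Evaluated on $\bar F$, the right side of (13) is therefore at most
$$\big((2i+2)4^{-l}+(i+2)8^{-l}\big)\bar F(J,j)\le\tfrac34\bar F(J,j).$$

Fix $J_0$, and let $S$ be the supremum of $F/\bar F$ over $0\le J\le J_0$ and $j\in\mathbb Z$. It is finite by (12). If $j$ is active and $J<l_j$, then $U_j>J$, and (12) gives $F/\bar F\le D$. At all other points, (13) gives $F/\bar F\le3S/4$. Hence $S\le D$. Since $E_0=\mathcal P$ and $J_0$ is arbitrary,
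$$\Psi_J\mathcal P\subseteq D4^R(\lambda/32)^{|U|-J}\mathcal P.$$

*Step 3: Counting the active scales.* For active $j$, put $k_j=l_j-1$, so that $1\le k_j\le\min\{i_j,L\}$. The active scales with $j<4k_j$ contribute to $U$ only points of $[0,5L)$.

To each remaining active scale attach the interval $I_j=[j-4k_j,j+4k_j]\subseteq[0,\infty)$. Greedy selection by decreasing length gives a disjoint subfamily $\{I_j:j\in\mathcal J\}$ whose concentric triples cover all these intervals. Set $k=\sum_{j\in\mathcal J}k_j$. The triple of $I_j$ contains at most $25k_j$ integers, so $|U|\le25k+5L$. This proves (i).

*Step 4: The determinant.* For $j\in\mathcal J$, take $y_{j,a}\in E_j$ and $x_{j,a}\in X_j$ attaining $\vartheta_{k_j}$ at scale $j$. Let $M$ be the $k\times k$ matrix with entries $\lambda^{(j-j')/2}y_{j,a}x_{j',a'}$, and let $M_0$ be its block diagonal part.

By the minimality of $i_j$, we have $\vartheta_{i+1}\ge\lambda^{-k_j}\vartheta_i$ for all $i<k_j$. So the $j$th diagonal block has determinant of modulus at least $\lambda^{-k_j^2}$. By the cofactor formula, its inverse has entries of modulus at most $\lambda^{k_j}$.

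For $j\ne j'$, the gap $q=|j-j'|$ exceeds $4(k_j+k_{j'})\ge8$. By (10), block $(j,j')$ has entries of modulus at most $\lambda^{-q/2}$. Each absolute row sum of $M_0^{-1}M-I$ is thus at most
$$\sum_{j'\ne j}k_jk_{j'}\lambda^{k_j-|j-j'|/2}\le2\sum_{q\ge9}(q/8)^2\lambda^{-q/4}\le\tfrac12.$$
All eigenvalues of $M_0^{-1}M$ therefore have modulus at least $1/2$, and $|\det M|\ge2^{-k}\lambda^{-k^2}$. In particular, $k\le D$.

The factors $\lambda^{(j-j')/2}$ do not affect the determinant. Replacing $y_{j,a}$ by $z_{j,a}=\lambda^jy_{j,a}\in\mathcal Q$ multiplies it by $\lambda^{\sum_jjk_j}$. The selected intervals are disjoint subsets of $[0,\infty)$ of total length $8k$, so
$$8\sum_{j\in\mathcal J}jk_j=\sum_{j\in\mathcal J}\int_{I_j}x\,dx\ge\frac{(8k)^2}2.$$
Thus $\sum_jjk_j\ge4k^2$, which proves (ii). ∎

We apply Lemma 5 to discounted hulls of the bodies $\mathcal K_t$, a construction in the spirit of Rota and Strang [20]. For $\sigma>0$ and integers $t,w\ge0$, let $\mathsf C(t,\sigma,w)$ be the statement
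$$\mathcal K_{t'+j}\subseteq De^{\sigma j}\mathcal K_{t'+w}\qquad\text{for all }t'\ge t\text{ and }j\ge0.$$
It always holds for $w=\lceil u/\sigma\rceil$. For $j\le w$ this follows from monotonicity, and for $j>w$ it follows from $\mathcal B\subseteq e^u\mathcal K_0$.

**Lemma 6.** Let $0<\sigma\le1$. If $\mathsf C(t,\sigma/2,w)$ holds, then $\mathsf C(t,\sigma,w')$ holds for an integer
$$w'\le\frac w{32}+\frac{C_1}\sigma\Big(\log D+\min\big\{D,\sqrt{v_{t+w}-v_t}\big\}\Big).$$

*Proof.* Define
$$\mathcal P=\operatorname{conv}\bigcup_{j\ge0}e^{-\sigma j}\mathcal K_{t+j},\qquad\mathcal Q=\operatorname{conv}\bigcup_{j\ge0}e^{-\sigma j/2}\mathcal K_{t+j}.$$
The terms with $j\ge2u/\sigma$ lie in $\mathcal K_t$, so both hulls are compact. The hypothesis gives
$$\mathcal K_t\subseteq\mathcal P\subseteq\mathcal Q\subseteq D\mathcal K_{t+w}\subseteq De^{\sigma w}\mathcal P.$$
Set
$$b=\lceil200/\sigma\rceil,\quad\lambda=e^{\sigma b/2}\ge e^{100},\quad\varrho=e^{-\sigma b},\quad R=\Big\lceil\frac{\log D+\sigma w}{\log\lambda}\Big\rceil\le\frac{2w}b+\log D+1.$$
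The middle inclusion in (8) verifies the hypotheses of Lemma 5 on the generators of $\mathcal P$ and $\mathcal Q$. Let $k\le D$ be the integer it provides.

Apply Lemma 1(b) to $z_a/D\in\mathcal K_{t+w}$ and $x_a\in\mathcal K_t^\circ$. Together with Lemma 5(ii), this gives
$$300k^2\le v_{t+w}-v_t+k\log(2D^2).$$
Hence $k\le\sqrt{v_{t+w}-v_t}+\log D$.

Take $J=25k+6L+\lceil R/64\rceil$ and $w'=bJ$. Since $b\le201/\sigma$, this $w'$ obeys the stated bound. Since $\lambda/32\ge4^{64}$, Lemma 5(i) gives $e^{-\sigma w'}\Phi_{w'}\mathcal P\subseteq\mathcal P/2$. For $j\ge w'$, (8) now yields
$$e^{-\sigma j}\mathcal K_{t+j}\subseteq e^{-\sigma w'}\Phi_{w'}\big(e^{-\sigma(j-w')}\mathcal K_{t+j-w'}\big)\subseteq\mathcal P/2.$$
Thus $\mathcal P\subseteq\operatorname{conv}(\mathcal K_{t+w'}\cup\mathcal P/2)$. Comparing support functions gives $\mathcal P\subseteq\mathcal K_{t+w'}$. Finally, for $t'=t+i$ with $i\ge0$, (8) gives
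$$\mathcal K_{t'+j}\subseteq\Phi_i\mathcal K_{t+j}\subseteq e^{\sigma j}\Phi_i\mathcal K_{t+w'}\subseteq De^{\sigma j}\mathcal K_{t'+w'}.\qquad∎$$

*Proof of (b) and (c).* Fix $0<\sigma\le1$. Put $\sigma_i=2^{-i}\sigma$ and $t_i=\lfloor2^{-i-1}m\rfloor$. Let $w_i$ be the least $w$ for which $\mathsf C(t_i,\sigma_i,w)$ holds. Since $w_i\le\lceil2^iu/\sigma\rceil$, we have $16^{-i}w_i\to0$.

The interval $[t_{i+1},t_i]$ contains at least $2^{-i-2}m$ integers. By (9), one of them, $t$, satisfies
$$v_{t+w_{i+1}}-v_t\le2^{i+2}w_{i+1}Du/m.$$
The statement $\mathsf C$ remains true when its first argument increases. Applying Lemma 6 at $t$ therefore gives both
$$w_i\le\frac{w_{i+1}}{32}+\frac{2^{i+1}C_1D}\sigma
\qquad\text{and}\qquad
w_i\le\frac{w_{i+1}}{16}+\frac{2^iC_1\log D}\sigma+\frac{32\cdot8^iC_1^2Du}{m\sigma^2}.$$
The second bound uses $\sqrt{xy}\le x/32+8y$. Summing the geometric series, we obtain
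$$\sigma w_0\le C_2\min\Big\{D,\ \log D+\frac{Du}{m\sigma}\Big\}.$$
If $\sigma\ge2C_2D/m$, then $w_0\le m/2$. We may then take $t'=m-w_0$ and $j=n+w_0$ in $\mathsf C(t_0,\sigma,w_0)$, which gives
$$\mathcal K_{m+n}\subseteq D\exp\Big(\sigma n+C_2\min\Big\{D,\log D+\frac{Du}{m\sigma}\Big\}\Big)\mathcal K_m.\tag{14}$$

With $n=m$ and $\sigma=2C_2D/m$, this reads $\mathcal K_{2m}\subseteq De^{3C_2D}\mathcal K_m$, for every $m\ge2C_2D$. Iterate $\lceil\log_2(H/m)\rceil$ times, use (7), and let $u\to\infty$. This proves (b). It also proves (c) for $H\ge2m$, since then $2H/m\le(H/m)^2$.

For $H<2m$, take $\sigma=C_2D/(\alpha m)$ and $u=\log(1/\Delta_m)$ in (14). Then
$$\Delta_H\le D^{1+C_2}\exp\Big(\frac{C_2Dn}{\alpha m}\Big)\Delta_m^{1-\alpha}.$$
In this range $n/m\le\log_2(H/m)$, and (c) follows. ∎

### B. Proof of Theorem 2

We first show that Algorithm 1 learns the first $m$ stages. The argument follows the operator error decomposition and the $\ell_2$ potential method of Chen, Bai and Mei [7]. We give it in full because only decentralized policies may be played. Throughout, we work on the event of Lemma 3.

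*Step 1: An error seminorm.* Fix $\theta\in\mathcal F$, and put $\Gamma=G_\theta O_*$ and $\xi_0=\|\mu_\theta-\Gamma\mu_*\|_1$. Define a seminorm on $W_*$ by
$$f(z)=\xi_0|\mathbf 1^\top z|+\|(O_\theta\Gamma-O_*)z\|_1+\sum_o\max_a\|(T_\theta^{o,a}\Gamma-\Gamma T_*^{o,a})z\|_1.$$
Let $b_h\in W_*$ be the true conditional law of $s_h$ given the observations and actions of the first $h-1$ stages. For $\pi\in\Pi$, put
$$\xi_t=\sum_{|\tau|=t}\pi(\tau)\|T_\theta^\tau\mu_\theta-\Gamma T_*^\tau\mu_*\|_1.$$
The identity
$$T_\theta^{o,a}z'-\Gamma T_*^{o,a}z=T_\theta^{o,a}(z'-\Gamma z)+(T_\theta^{o,a}\Gamma-\Gamma T_*^{o,a})z$$
and (2) give $\xi_t\le\xi_{t-1}+\mathbb E_*^\pi f(b_t)$. Since $\pi$ is deterministic,
$$
\begin{aligned}
\sum_{|\tau|=m}|\mathbb P_\theta^\pi(\tau)-\mathbb P_*^\pi(\tau)|
&=\sum_{|\tau|=m-1}\pi(\tau)\|O_\theta T_\theta^\tau\mu_\theta-O_*T_*^\tau\mu_*\|_1\\
&\le\xi_{m-1}+\mathbb E_*^\pi\|(O_\theta\Gamma-O_*)b_m\|_1\le\sum_{h=1}^m\mathbb E_*^\pi f(b_h).
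\end{aligned}
\tag{15}
$$

*Step 2: The records control the seminorm.* Take distributions $b\in W_*$ and $b'\in W_\theta$. Consider two laws of $(o,a,o')$ with $a$ uniform, one generated by $*$ from $b$ and the other by $\theta$ from $b'$. Let $\zeta$ be their distance $\mathsf H$. Then $\|O_*b-O_\theta b'\|_1\le2\zeta$. By Lemma 2,
$$\|\Gamma b-b'\|_1\le2g\zeta,\qquad\|(O_\theta\Gamma-O_*)b\|_1\le4g\zeta.$$
Also,
$$(T_\theta^{o,a}\Gamma-\Gamma T_*^{o,a})b=T_\theta^{o,a}(\Gamma b-b')+G_\theta\big(O_\theta T_\theta^{o,a}b'-O_*T_*^{o,a}b\big).$$
Under any deterministic rule $o\mapsto a$, the two laws of $(o,o')$ are at distance $\mathsf H\le\sqrt{|\mathcal A|}\,\zeta$. So the last term of $f(b)$ is at most $2g\zeta+2g\sqrt{|\mathcal A|}\,\zeta$. Using $\xi_0\le2g$ and $\zeta\le\sqrt2$, we get
$$f(b)\le\xi_0+8g\sqrt{|\mathcal A|}\,\zeta\le14g\sqrt{|\mathcal A|}.\tag{16}$$

Now play $\pi_{k,h}$, and let $b,b'$ be the beliefs of the two models after $h-1$ stages. If the history has probability zero under $\theta$, take $b'=\mu_\theta$. For Euclidean unit vectors $\phi,\phi'$ and numbers $p,q\ge0$,
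$$\sqrt p\,\|\phi-\phi'\|_2\le2\|\sqrt p\,\phi-\sqrt q\,\phi'\|_2.$$
Apply this with $p,q$ the two probabilities of the history, and with $\phi,\phi'$ the square roots of the two conditional laws. Since $(o_h,a_h,o_{h+1})$ is part of the record, squaring and summing gives $\mathbb E_*^{\pi_k}\zeta^2\le4\mathsf H_{k,h}^2(\theta)$. The law of $o_1$ gives $\xi_0\le2g\mathsf H_{k,h}(\theta)$. Hence
$$\mathbb E_*^{\pi_k}f(b_h)^2\le324\,g^2|\mathcal A|\,\mathsf H_{k,h}^2(\theta).\tag{17}$$

*Step 3: The potential argument.* Choose a basis of $W_*$ of maximal determinant among the distributions in $W_*$. In this basis, every distribution in $W_*$ has coordinates in $[-1,1]$. In these coordinates, put
$$M_k=\sum_{h=1}^m\mathbb E_*^{\pi_k}b_hb_h^\top,\qquad\Sigma_k=\frac I{d+1}+\sum_{k'<k}M_{k'}.$$
Let $\theta\in\mathcal F_k$, and let $y$ be a linear functional with $|y|\le f$. By (16), (17) and Lemma 3,
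$$y\Sigma_ky^\top\le196g^2|\mathcal A|+648g^2|\mathcal A|\beta\le\Lambda:=844g^2|\mathcal A|\beta.$$
A seminorm is the supremum of the linear functionals it dominates. Hence $f(z)^2\le\Lambda z^\top\Sigma_k^{-1}z$. Apply (15) and the Cauchy–Schwarz inequality to both $\theta_k$ and $\theta_k'$. This gives
$$\Delta_m(\theta_k,\theta_k')^2\le m\Lambda\operatorname{tr}(\Sigma_k^{-1}M_k).$$
Furthermore,
$$\sum_{k=1}^K\log\big(1+\operatorname{tr}(\Sigma_k^{-1}M_k)\big)\le\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le\iota:=(d+1)\log\big(1+(d+1)^2mK\big).$$
If $K\ge\iota$, some round therefore has $\operatorname{tr}(\Sigma_k^{-1}M_k)\le2\iota/K$. Both $\hat\theta$ and $*$ belong to $\mathcal F_k$ in that round, so
$$\Delta_m(\hat\theta,*)^2\le\frac{2m\Lambda\iota}K\le\frac{Cmd^2|\mathcal A|\log(2|\mathcal F|/\delta)\log(2dmK)}{\gamma^2K}.\tag{18}$$
If $K<\iota$, the bound is trivial.

*Step 4: Extrapolation.* By (18), $mK=O(\Xi\log\Xi)$ episodes ensure
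$$\Delta_m(\hat\theta,*)\le\eta:=\frac\epsilon{2H\kappa}.$$
For every $\pi\in\Pi$,
$$|V_{\hat\theta}^\pi-V_*^\pi|\le\min\{H\Delta_H,\ m\Delta_m+n\},$$
and the loss of $\hat\pi$ is at most twice this bound. With $\kappa=1$, this proves the last claim of the theorem. It remains to check that $\Delta_H\le\epsilon/(2H)$ in each of the three cases.

In case (a), $\eta=\epsilon/(22dH)$ and $\eta^{-4dn/m}\le e$. Since $2d+2\le4d$, Theorem 1(a) gives $\Delta_H\le4ed\,\eta\le\epsilon/(2H)$.

Case (b) is immediate from Theorem 1(b).

In case (c), Theorem 1(c) with $\alpha/2$ gives $\Delta_H\le A\eta^{1-\alpha/2}$, where $A=(2d)^C(H/m)^{2Cd/\alpha}$. Since $(1-\alpha/2)^{-1}\le1+\alpha\le2$, it suffices that $\kappa\ge A^2(2H/\epsilon)^\alpha$. This holds once the constant in Theorem 2 is large enough. ∎
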